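# The Dimension–Accuracy Tradeoff in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive models describe the dependence between data modalities through embeddings in a shared latent space. Stuart and Wolf proved that Hadamard-CLIP approximates joint distributions to any accuracy $\epsilon$ in KL divergence, and left open how large its latent dimension must be. We determine this dimension up to constant factors on three scales of smoothness classes, for any number of modalities. Let $d_*$ be the total dimension of all modalities except a largest one. Under a bound on the Fisher information of order $s$, which admits vanishing and unbounded densities, the answer is $\epsilon^{-d_*/(2s)}$. The same holds for $s$-Hölder tilting functions. For $s$-Hölder densities that may vanish, the answer is the square of this, $\epsilon^{-d_*/s}$, when $s\le3$. The threshold $3$ cannot be raised in general. We show that replacing the exponential by a softplus removes the threshold and leaves retrieval unchanged. The resulting order is optimal among all monotone links.

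## 1 Introduction

A multimodal contrastive model embeds each of $m$ modalities in $\mathbb R^D$ and scores a tuple from its embeddings. The latent dimension $D$ governs the cost of storage and retrieval. Stuart and Wolf (2026, Theorem 5.3) show that, for Hadamard-CLIP (H-CLIP), some $D$ achieves any prescribed accuracy. This paper finds the order of the smallest such $D$. Subsection 1.1 reviews earlier work, Subsection 1.2 lists the results, and Subsection 1.3 fixes notation.

| Data distribution | Link | Least latent dimension | Result |
|---|---|---|---|
| Tilting function with $\Vert\Phi\Vert_{C^s}^2\le L$, $s>0$ | exp | $(L/\epsilon)^{d_*/(2s)}$ | Theorem 4.1 |
| Fisher information $\mathcal I_s\le L$, $s\in\mathbb N$ | exp | $(L/\epsilon)^{d_*/(2s)}$ | Theorem 4.1 |
| Density with $\Vert p\Vert_{C^s}\le L$, $s\le3$ | exp | $(L/\epsilon)^{d_*/s}$ | Theorem 4.1 |
| The same with $s>3$, $d_*=1$, $L$ fixed | exp | $\epsilon^{-1/3}$ | Corollary 5.2 |
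| Density with $\Vert p\Vert_{C^s}\le L$, $s>0$ | softplus | $(L/\epsilon)^{d_*/s}$ | Theorem 5.3 |

**Table 1: Summary.** Each entry is necessary and sufficient, up to a constant factor, for worst-case KL error $\epsilon$.

### 1.1 Background and Literature Review

**Contrastive Learning and H-CLIP.** CLIP (Radford et al., 2021) scores a pair by an inner product. Symile (Saporta et al., 2024) uses the multilinear inner product for $m$ modalities, and H-CLIP is a weighted form of this score. Stuart and Wolf (2026) study it in the population-level formulation of Baptista et al. (2025). Their universality proof rests on the Stone–Weierstrass theorem and does not bound $D$. Their lower bound on $D$ is a bimodal example requiring $D\ge4$.

**Existing Rates.** For $m=2$, Li et al. (2026) prove universality in the contrastive loss under finite mutual information. Under boundedness assumptions, they bound the error by a spectral tail of the tilting function. They also show that $D=O(\epsilon^{-\min(d_1,d_2)/(2s)})$ suffices when this function is $s$-Hölder with $s\le1$. These rates are upper bounds, and they require a continuous tilting function on a compact domain.

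**Low-Rank Approximation.** Approximation by sums of products in $L^q$ is a classical subject; see Bazarkhanov and Temlyakov (2015). Malykhin (2022, Statement 4.2) obtains the exact order $D^{-s/(m-1)}$ for $C^s$ functions of $m$ scalar variables. He counts sign patterns, following Warren (1968) and Alon et al. (1985).

**Densities and Links.** KL approximation by exponential families with a smooth, bounded log-density is treated by Barron and Sheu (1991). Moment conditions on log-derivatives similar to ours appear in work on mixtures by Kruijer et al. (2010). Changing the exponential in a softmax to escape a rank constraint was proposed by Kanai et al. (2018) and Ganea et al. (2019).

**Relationship to Existing Literature.** The first row of Table 1 is closest to earlier work. It extends the dimension bound of Li et al. to all $m$ and $s$, and proves it optimal. Our general lower bound adapts Malykhin's counting. His discretization by linear averages is unavailable after a nonlinear link, so we compare scores at pairs of points. The other rows allow the tilting function to be unbounded or to equal $-\infty$, so uniform approximation of that function is impossible. They require Theorems 3.2, 3.3 and 5.1, which are, to our knowledge, new.

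### 1.2 Contribution and Paper Organization

- **(C1)** *General approximation bounds* (Section 3). We give universality with an explicit error and without compactness. We prove a logarithmic Sobolev inequality of order $s$, and an entropy estimate for nonnegative Hölder functions. We also prove a lower bound for all monotone links and all polynomial fusion heads.
- **(C2)** *The exact order of the latent dimension* (Section 4). Our main result, Theorem 4.1, answers the first open question of Stuart and Wolf on the classes in the first three rows of Table 1.
- **(C3)** *Saturation, and its removal* (Section 5). A trigonometric density of degree one already forces polynomially slow convergence of H-CLIP. With a softplus link, the optimal order holds for Hölder densities of every smoothness.

The main text indicates the idea of each proof. Complete proofs are in Appendix A.

### 1.3 Notation

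We order the $m\ge2$ modalities so that their dimensions satisfy $d_1\ge\dots\ge d_m\ge1$, and put
$$d=d_1+\dots+d_m,\qquad d_*=d-d_1 .$$
We write $x=(x_1,\dots,x_m)$, and $x_{-i}$ omits $x_i$. Unless stated otherwise, positive constants $c,C,D_0$ and $L_0\ge1$, and those implied by $\asymp$, depend only on $s,d_1,\dots,d_m$.

For $s>0$ and $j=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $j$ and the $(s-j)$-Hölder seminorms of those of order $j$. The *$n$-grid* is the product partition of $[0,1]^d$ into cubes of side $1/n$. The set $\mathcal R_R$ consists of the functions $\sum_{k=1}^R\prod_{i=1}^m g_{i,k}(x_i)$ with bounded Borel factors.

For $a\ge0$ and $b>0$ let $\mathsf{kl}(a,b)=a\log(a/b)-a+b$. This function is homogeneous of degree one, and $\log t\le t-1$ gives
$$(\sqrt a-\sqrt b)^2\le\mathsf{kl}(a,b)\le(a-b)^2/b. \tag{1}$$

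## 2 Probabilistic Formulation

Subsection 2.1 defines the models and their error. Subsection 2.2 introduces the classes of data distributions.

### 2.1 Problem Formulation

**Assumption 2.1 (Data and Encoders).**

- (A1) The sets $\mathcal X_i\subset\mathbb R^{d_i}$ are Borel. The probability measure $\mu$ on $\mathcal X=\prod_i\mathcal X_i$ has marginals $\mu_i$, with product $\mu_{\mathsf P}$. Its total correlation $\mathsf{TC}(\mu)=\mathrm{KL}(\mu\|\mu_{\mathsf P})$ is finite.
- (A2) Each family $\mathcal M_i\subset C^0(\mathcal X_i)$ approximates every continuous function arbitrarily well, uniformly on any given compact subset of $\mathcal X_i$.

The *tilting function* is $\Phi=\log(\mathrm d\mu/\mathrm d\mu_{\mathsf P})$. A *link* is a nondecreasing function $\ell:\mathbb R\to(0,\infty)$. A Borel score $S:\mathcal X\to\mathbb R$ with $\ell(S)\in L^1(\mu_{\mathsf P})$ defines the probability measure
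$$\mathrm d\mu^{\ell,S}\propto\ell(S)\,\mathrm d\mu_{\mathsf P}.$$
H-CLIP uses $\ell=\exp$ and
$$S(x)=\omega^\top\bigl(\bar g_1(x_1)\odot\dots\odot\bar g_m(x_m)\bigr),\qquad\omega\in\mathbb R^D. \tag{2}$$
Here $\odot$ is the entrywise product and $\bar g_i=g_i/|g_i|$, where the $D$ coordinates of $g_i$ lie in $\mathcal M_i$. At a zero of $g_i$ we let $\bar g_i$ be a fixed unit vector. The choice $\omega=\mathbf 1/\tau$ gives the Symile score, and for $m=2$ it gives CLIP.

Let $\mathcal E^\ell_D(\mu)$ be the infimum of $\mathrm{KL}(\mu\|\mu^{\ell,S})$ over scores (2) of latent dimension at most $D$. For a class $\mathcal C$ of measures, put
$$D^\ell(\epsilon;\mathcal C)=\min\Bigl\{D:\ \sup_{\mu\in\mathcal C}\mathcal E_D^\ell(\mu)\le\epsilon\Bigr\}.$$
We omit $\ell$ when $\ell=\exp$. The population contrastive loss is the average of the conditional losses
$$\mathsf L_i(\mu,\nu)=\mathbb E_{x_{-i}\sim\mu_{-i}}\mathrm{KL}(\mu_{x_i|x_{-i}}\|\nu_{x_i|x_{-i}}).$$
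The chain rule gives $\mathsf L_i(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)$. We prove upper bounds for the joint divergence and lower bounds for the conditional losses, so the orders in Table 1 hold for both criteria.

### 2.2 Classes of Data Distributions

For rates we take $\mathcal X=[0,1]^d$ and write $p$ for the Lebesgue density of $\mu$.

**Definition 2.2 (Fisher Information of Order $s$).** For $s\in\mathbb N$ and a smooth positive function $p$ on a closed cube $Q$, let
$$\mathcal J_s(p;Q)=\sum_{j=1}^s\int_Q|\nabla^j\log p|^{2s/j}\,p\,\mathrm dx.$$
For any probability density $p$ on $\mathcal X$, let $\mathcal I_s(p)$ be the infimum of $\liminf_l\mathcal J_s(p^{(l)};\mathcal X)$ over sequences of smooth positive probability densities converging to $p$ in $L^1$.

Thus $\mathcal I_1$ is the usual Fisher information. Our classes are
$$\mathcal T^s(L)=\{\mu:\|\Phi\|_{C^s}^2\le L\},\quad \mathcal F^s(L)=\{\mu:\mathcal I_s(p)\le L\},\quad \mathcal H^s(L)=\{\mu:\|p\|_{C^s}\le L\}.$$
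No further condition is imposed on the marginals. Finiteness of $\mathsf{TC}$ on these classes follows from the proofs below.

**Example 2.3 (Zeros and Poles).** Let $u\ge0$ be smooth and not identically zero. Then $p\propto u^{2s}$ has $\mathcal I_s(p)<\infty$, because $|\nabla^j\log(u+\delta)|\le C_u(u+\delta)^{-j}$ for $0<\delta\le1$. Its zero set can be any proper closed subset of the cube. If $d_1=d_2$ and $0<a<d_1-2s$, the same calculation with $(|x_1-x_2|^2+\delta)^{-a/2}$ shows that $p\propto|x_1-x_2|^{-a}$ has $\mathcal I_s(p)<\infty$.

## 3 General Approximation Bounds

We begin with a bound that needs no smoothness. It contains the universality theorem of Stuart and Wolf, and requires neither compactness nor truncation of the score.

**Theorem 3.1 (H-CLIP, Universality with an Explicit Error).** *Let Assumption 2.1 hold. Let $\pi_i$ be a finite Borel partition of $\mathcal X_i$, and let $\mu^\pi$ be the joint law of the $m$ cell labels. Then*
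$$\mathcal E_D(\mu)\le\mathsf{TC}(\mu)-\mathsf{TC}(\mu^\pi)\qquad\text{for }D=|\pi_2|\cdots|\pi_m|+2.$$
*In particular, $\mathcal E_D(\mu)\to0$ as $D\to\infty$.*

*Proof.* See Appendix A.1. ∎

The next two theorems supply the rates. For $s=1$, the first is a logarithmic Sobolev inequality on a cube, in the sense of Gross (1975).

**Theorem 3.2 (Logarithmic Sobolev Inequality of Order $s$).** *Let $s\in\mathbb N$. Let $p$ be smooth and positive on a closed cube $Q\subset\mathbb R^d$ of side $h$, with mean value $\bar p$. There is a polynomial $P$ of degree less than $s$ such that $\sup_Q|P|\le C$ and*
$$\int_Q\mathsf{kl}(p,\bar p\,e^P)\,\mathrm dx\le Ch^{2s}\mathcal J_s(p;Q).$$

*Proof.* (Sketch; details in Appendix A.2.) We project a smooth truncation of $\log(p/\bar p)$ onto polynomials. The Sobolev inequality for $p^{1/(2s)}$ controls the set on which the truncation acts. ∎

**Theorem 3.3 (Nonnegative Hölder Functions).** *Let $0<s\le3$ and let $p\in C^s([0,1]^d)$ be a probability density. For every $n\in\mathbb N$ there is $S\in\mathcal R_R$, with $R=(3n)^{d_*}$, such that*
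$$\int\mathsf{kl}(p,e^S)\,\mathrm dx\le C\|p\|_{C^s}\,n^{-s}.$$

*Proof.* (Sketch; details in Appendix A.3.) Along a line, a near-zero of $p$ with second derivative $a$ costs $ah^3$ at mesh size $h$. That second derivative persists over a length $\delta\asymp a^{1/(s-2)}$. The cost per unit length is therefore $\delta^{s-3}h^3$, which is at most $h^s$ when $\delta\ge h$ and $s\le3$. ∎

For the lower bound we enlarge the model. A *head* with $W$ parameters is a fixed real polynomial $F$ on $(\mathbb R^D)^m\times\mathbb R^W$. Its scores are
$$S(x)=F(g_1(x_1),\dots,g_m(x_m);\omega),$$
with arbitrary Borel maps $g_i:\mathcal X_i\to\mathbb R^D$ and arbitrary $\omega\in\mathbb R^W$. H-CLIP has a head of degree $m+1$ with $W=D$. Define the resolution
$$\Lambda=(L/\epsilon)^{1/(2s)}\ \text{ for }\mathcal T^s(L)\text{ and }\mathcal F^s(L),\qquad\Lambda=(L/\epsilon)^{1/s}\ \text{ for }\mathcal H^s(L).$$

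**Theorem 3.4 (Lower Bound, All Links and Polynomial Heads).** *Let $\mathcal C$ be one of the three classes, with $s>0$ ($s\in\mathbb N$ for $\mathcal F^s$) and $L\ge L_0$. Let $0<\epsilon\le c$, and let $F$ be a head of total degree at most $K$. Suppose that every $\mu\in\mathcal C$ with uniform marginals admits a link $\ell$ and a score $S$ of $F$ such that $\min_i\mathsf L_i(\mu,\mu^{\ell,S})\le\epsilon$. Then*
$$W+D\Lambda^{d_1}\ge c\Lambda^d.$$
*Here $c$ may also depend on $K$.*

*Proof.* (Sketch; details in Appendix A.4.) We perturb a density by $\asymp\Lambda^d$ odd bumps with random signs. A model violating the inequality has too few sign patterns to follow them, and ranks a quarter of certain pairs of points incorrectly. ∎

## 4 Hadamard-CLIP: The Exact Latent Dimension

The bounds of Section 3 match, which gives our main result.

**Theorem 4.1 (H-CLIP, Dimension–Accuracy Tradeoff).** *Let $m\ge2$ and $\mathcal X=[0,1]^d$, and assume (A2).*

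*(i) For every $\mu$ with a density $p$ and every $D\ge D_0$,*
$$\mathcal E_D(\mu)\le C\,\mathcal I_s(p)\,D^{-2s/d_*}\quad(s\in\mathbb N),\qquad \mathcal E_D(\mu)\le C\|p\|_{C^s}D^{-s/d_*}\quad(0<s\le3).$$

*(ii) Uniformly in $L\ge L_0$ and $0<\epsilon\le c$,*
$$\begin{aligned}
D(\epsilon;\mathcal T^s(L))&\asymp(L/\epsilon)^{d_*/(2s)}&&(s>0),\\
D(\epsilon;\mathcal F^s(L))&\asymp(L/\epsilon)^{d_*/(2s)}&&(s\in\mathbb N),\\
D(\epsilon;\mathcal H^s(L))&\asymp(L/\epsilon)^{d_*/s}&&(0<s\le3).
\end{aligned}$$

*The upper bounds hold with $\omega=\mathbf 1/\tau$. The lower bounds persist for arbitrary Borel encoders and arbitrary links.*

*Proof.* (Sketch; details in Appendix A.5.) A piecewise polynomial on the $n$-grid is a sum of $O(n^{d_*})$ products. We apply Theorem 3.2, Theorem 3.3 or Taylor's theorem with $n\asymp\Lambda$. Theorem 3.4 gives the converse. ∎

**Remark 4.2 (Interpretation).** The dimension of the largest modality does not enter the exponent. For $m$ modalities of dimension $k$ and bounded Fisher information, the latent dimension is of order $\epsilon^{-(m-1)k/2}$. By Theorem 3.4, a head of bounded degree can improve on the order $\Lambda^{d_*}$ only if it has at least $c\Lambda^d$ parameters. That is the size of a full table of the density at resolution $\Lambda$.

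## 5 Densities of Smoothness $s>3$

The restriction $s\le3$ reflects a limitation of the exponential link. Put $k=d_2$, let $x_1'$ consist of the first $k$ coordinates of $x_1$, and let $\mu^\circ$ have density
$$p^\circ(x)=\phi(x_1'-x_2),\qquad\phi(t)=1-\frac1k\sum_{l=1}^k\cos(2\pi t_l).$$
This density is analytic and has uniform marginals.

**Theorem 5.1 (H-CLIP, Saturation).** *For every $D\ge1$ we have $\mathcal E_D(\mu^\circ)\ge cD^{-1-2/k}$. The same bound holds for the loss $\mathsf L_1$ and arbitrary Borel encoders.*

*Proof.* (Sketch; details in Appendix A.6.) Finite differences of $\log p^\circ$ on a grid form a matrix close to a multiple of the identity. Such a matrix stays far from low rank after a few entries are changed arbitrarily. ∎

For $s>3$ we have $\mathcal H^s(L)\subset\mathcal H^3(CL)$. We may also enlarge $L_0$ so that $\mu^\circ\in\mathcal H^s(L_0)$. Theorems 4.1 and 5.1 therefore give the following.

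**Corollary 5.2 (The Threshold Is Three).** *If $d_*=1$, then for every $s>0$ and $L\ge L_0$, with constants that may depend on $L$,*
$$D(\epsilon;\mathcal H^s(L))\asymp\epsilon^{-1/\min(s,3)}\qquad(\epsilon\to0).$$

The obstruction arises because the score must follow a logarithmic singularity. This suggests keeping the score (2) and using the link $\mathrm{sp}(t)=\log(1+e^t)$. As this link is increasing, candidates are still ranked by inner products with stored vectors.

**Theorem 5.3 (Softplus Link, Optimality for Every Smoothness).** *Assume (A2). For every $m\ge2$ and $s>0$, uniformly in $L\ge L_0$ and $0<\epsilon\le c$,*
$$D^{\mathrm{sp}}(\epsilon;\mathcal H^s(L))\asymp(L/\epsilon)^{d_*/s}.$$
*No link achieves a smaller order, even if it is chosen depending on $\mu$. Moreover, $\mathcal E^{\mathrm{sp}}_{2k+3}(\mu^\circ)=0$.*

*Proof.* (Sketch; details in Appendix A.5.) At low temperature the softplus is asymptotically linear on positive scores. It is therefore enough to approximate the density itself. ∎

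## 6 Conclusion and Future Work

We have strengthened the universality of Hadamard-CLIP to matching upper and lower bounds on its latent dimension. Allowing a Hölder density to vanish squares the required dimension, compared with a tilting function of the same smoothness $s\le3$. Beyond that threshold the exponential link can be suboptimal, while the softplus link remains optimal.

Three questions remain. First, for the exponential link on $\mathcal H^s(L)$ with $s>3$ and $d_*\ge2$, our bounds do not match. For fixed $L$ they place the order between $\max\{\epsilon^{-d_*/s},\epsilon^{-d_2/(d_2+2)}\}$ and $\epsilon^{-d_*/3}$. Second, we have not optimized the dependence of the constants on the dimensions. Third, we do not bound the size of the encoders, which would require a quantitative form of (A2).

## Appendix A. Technical Lemmas and Proofs

Subsection A.1 converts sums of products into normalized encoders. Subsections A.2–A.4 prove the general bounds, A.5 combines them, and A.6 proves saturation.

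### A.1 From Sums of Products to Encoders

**Lemma A.1 (Grid Functions).** *A function that is a polynomial of degree at most $j$ on each cell of the $n$-grid lies in $\mathcal R_R$ with $R=((j+1)n)^{d_*}$.*

*Proof.* Expand the function in the $R$ products of a cell indicator in $x_{-1}$ and a monomial in $x_{-1}$ of degree at most $j$ in each coordinate. Each product factors over the modalities $2,\dots,m$. Its coefficient is a bounded Borel function of $x_1$. ∎

The next lemma uses orthogonal padding, as in Stuart and Wolf (2026).

**Lemma A.2 (Realization).** *Let Assumption 2.1 hold, let $\ell$ be a continuous link, and let $S\in\mathcal R_R$. Then $\mathcal E^\ell_{R+2}(\mu)\le\mathrm{KL}(\mu\|\mu^{\ell,S})$, and weights $\omega=\mathbf 1/\tau$ suffice.*

*Proof.* Collect the factors of $S$ in bounded maps $f_i:\mathcal X_i\to\mathbb R^R$. Choose $\alpha>0$ with $\alpha|f_i|\le1$ for all $i$, and set
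$$v_1=\bigl(\alpha f_1,\sqrt{1-\alpha^2|f_1|^2},\,0\bigr),\qquad v_i=\bigl(\alpha f_i,\,0,\sqrt{1-\alpha^2|f_i|^2}\bigr)\quad(i\ge2).$$
These are unit vectors. With $\tau=\alpha^m$ we have $\mathbf 1^\top(v_1\odot\dots\odot v_m)/\tau=S$.

By Lusin's theorem, Tietze's theorem and (A2), there are maps $g_i^{(l)}$ with coordinates in $\mathcal M_i$ such that $\mu_i(|g_i^{(l)}-v_i|>2^{-l})\le2^{-l}$. Hence $\bar g_i^{(l)}\to v_i$ almost everywhere for $\mu_i$. The corresponding scores $S_l$ converge to $S$ almost everywhere for $\mu_{\mathsf P}$ and for $\mu$. By Cauchy–Schwarz, $|S_l|\le1/\tau$. Bounded convergence now applies to
$$\mathrm{KL}(\mu\|\mu^{\ell,S_l})=\mathsf{TC}(\mu)-\int\log\ell(S_l)\,\mathrm d\mu+\log\int\ell(S_l)\,\mathrm d\mu_{\mathsf P}. \tag{3}$$
∎

**Lemma A.3 (Change of Reference Measure).** *Assume (A2). Let $\mu$ have density $p$ on $[0,1]^d$, and let $q>0$ be Borel with $\log q$ bounded. Put $\Delta=\int\mathsf{kl}(p,q)\,\mathrm dx$.*

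*(a) If $\log q\in\mathcal R_R$, then $\mathcal E_{R+m+2}(\mu)\le\Delta$.*

*(b) If $q\in\mathcal R_R$, then $\mathcal E^{\mathrm{sp}}_{R+2}(\mu)\le\Delta$.*

*Proof.* We may assume $\Delta<\infty$, so that $p\log p$ is integrable. By Jensen's inequality, so is $p_i\log p_i$ for each marginal density $p_i$. Thus
$$\mathsf{TC}(\mu)=\int p\log p-\sum_i\int p_i\log p_i<\infty.$$
For $M\ge1$, let $p_i^M$ be $p_i$ clipped to $[1/M,M]$. Set $q_M=q/\prod_ip_i^M$, and let $\mathrm d\nu_M=q_M\,\mathrm d\mu_{\mathsf P}/Z_M$ be the normalized measure.

Since $p_i/p_i^M\le1+p_i$ and $|\log p_i^M|\le|\log p_i|$, dominated convergence gives
$$\lim_MZ_M=\lim_M\int q\prod_i\frac{p_i}{p_i^M}\,\mathrm dx\le\int q,\qquad\int p_i\log p_i^M\to\int p_i\log p_i.$$
Expanding as in (3) and using $\log Z_M\le Z_M-1$, we obtain $\limsup_M\mathrm{KL}(\mu\|\nu_M)\le\Delta$.

In case (a), $\log q_M\in\mathcal R_{R+m}$, and Lemma A.2 applies. In case (b), $Tq_M\in\mathcal R_R$ for every $T>0$, and
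$$0\le\mathrm{sp}(Tq_M)/T-q_M\le(\log2)/T.$$
As $\log q_M$ is bounded, $\mathrm{KL}(\mu\|\mu^{\mathrm{sp},Tq_M})\to\mathrm{KL}(\mu\|\nu_M)$ when $T\to\infty$. Lemma A.2 applies again. ∎

**Proof of Theorem 3.1.** Let $r=e^\Phi$. Let $r_\pi$ be its conditional expectation under $\mu_{\mathsf P}$ given the product partition, set to zero on null cells. For $\delta>0$, the score $S=\log\max(r_\pi,\delta)$ is constant on cells. As in Lemma A.1, it lies in $\mathcal R_R$ with $R=|\pi_2|\cdots|\pi_m|$. By (3),
$$\mathrm{KL}(\mu\|\mu^{\exp,S})\le\mathsf{TC}(\mu)-\mathsf{TC}(\mu^\pi)+\log(1+\delta).$$
Apply Lemma A.2 and let $\delta\to0$.

Along refining partitions that generate the Borel sets, martingale convergence gives $r_\pi\to r$ almost everywhere. Since $\mathsf{TC}(\mu^\pi)=\int r_\pi\log r_\pi\,\mathrm d\mu_{\mathsf P}$, Fatou's lemma gives $\liminf\mathsf{TC}(\mu^\pi)\ge\mathsf{TC}(\mu)$. ∎

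### A.2 Proof of Theorem 3.2

By scaling and homogeneity, we may take $Q=[0,1]^d$ and $\bar p=1$. Write $J=\mathcal J_s(p;Q)$.

*(1) A Sobolev Estimate.* Put $u=p^{1/(2s)}$ and $\rho=2sd/(d-1)>2s$. Then $\|u\|_{2s}=1$ and $\|\nabla u\|_{2s}^{2s}\le J$. If $\bar u$ is the mean of $u$, the Sobolev–Poincaré inequality gives $\|u-\bar u\|_\rho\le CJ^{1/(2s)}$. Also $|\bar u-1|\le\|u-\bar u\|_{2s}$, by the triangle inequality. Therefore
$$\|u-1\|_\rho\le CJ^{1/(2s)}. \tag{4}$$

*(2) The Case $J>1$.* Take $P=0$. Jensen's inequality for the measure $p\,\mathrm dx$ and (4) give
$$\int\mathsf{kl}(p,1)=\frac{2s}{\rho-2s}\int p\log u^{\rho-2s}\le\frac{2s}{\rho-2s}\log\int u^\rho\le CJ^{1/(2s)}\le CJ.$$

*(3) The Case $J\le1$.* Fix a smooth function $\chi$ with $\chi(t)=t$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. Put $\Psi=\chi(\log p)$. The chain rule gives
$$|\nabla^s\Psi|\le C\,\mathbb 1_{\{|\log p|\le2\}}\sum_{j_1+\dots+j_l=s}\ \prod_{a=1}^l|\nabla^{j_a}\log p|\le C\,\mathbb 1_{\{|\log p|\le2\}}\max_{1\le j\le s}|\nabla^j\log p|^{s/j},$$
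where the sum runs over tuples of positive integers. Since $p\ge e^{-2}$ on the indicated set, $\int|\nabla^s\Psi|^2\le CJ$.

Let $P$ be the $L^2(Q)$ projection of $\Psi$ onto polynomials of degree less than $s$. The iterated Poincaré inequality gives $\|\Psi-P\|_2^2\le CJ$. Equivalence of norms on this space of polynomials gives $\|P\|_\infty\le C\|\Psi\|_2\le C$.

On $\{|\log p|\le1\}$ we have $p=e^\Psi$, and so
$$\mathsf{kl}(p,e^P)=e^\Psi\bigl(e^{P-\Psi}-1-(P-\Psi)\bigr)\le C(P-\Psi)^2.$$
On the complement, $|u-1|\ge c(1+u)$. Because $\rho>2s$ and $P$ is bounded, there we have
$$\mathsf{kl}(p,e^P)\le C(1+u)^\rho\le C|u-1|^\rho.$$
By (4), the total integral is at most $CJ+CJ^{\rho/(2s)}\le CJ$. ∎

### A.3 Proof of Theorem 3.3

*(1) Removing the Boundary.* Let $\varphi$ apply $t\mapsto(1-\cos\pi t)/2$ to each coordinate. Then $f=p\circ\varphi$ is nonnegative on all of $\mathbb R^d$, and $\|f\|_{C^s}\le C\|p\|_{C^s}$. On $[0,1]^d$ the map $\varphi$ is a bijection with bounded Jacobian. As $\mathsf{kl}\ge0$,
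$$\int_{[0,1]^d}\mathsf{kl}\bigl(p,e^{S\circ\varphi^{-1}}\bigr)\le C\int_{[0,1]^d}\mathsf{kl}(f,e^S).$$
Composition with $\varphi^{-1}$ preserves $\mathcal R_R$. Put $h=1/n$. By homogeneity and Lemma A.1, it suffices to treat $f\ge0$ with $\|f\|_{C^s(\mathbb R^d)}\le1$, and to find a piecewise quadratic $S$ on the $n$-grid with $\int_{[0,1]^d}\mathsf{kl}(f,e^S)\le Ch^s$.

*(2) One Cell.* Let $v=\nabla f$ if $s>1$, and $v=0$ otherwise. Let $A=|\nabla^2f|$ if $s>2$, and $A=0$ otherwise. Put $B=h^s+h^2A$ and
$$G(b,y)=\min(b,b^2/y),\qquad G(b,0)=b.$$
Fix a point $x$ in a closed cell $Q$, and evaluate $v$ and $B$ at $x$. For $t\ge1$ and $|y-x|\le t\sqrt d\,h$, Taylor's theorem gives
$$|f(y)-f(x)-v\cdot(y-x)|\le Ct^3B. \tag{5}$$
We use nonnegativity as in Glaeser (1963). Taking $y=x-thv/|v|$ when $v\ne0$ yields
$$th|v|\le f(x)+Ct^3B. \tag{6}$$

Suppose that $f(x)\le B$. Then (5) and (6) with $t=1$ give $f\le CB$ on $Q$. With $S=\log B$, inequality (1) gives $\mathsf{kl}(f,e^S)\le CB$ on $Q$.

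Suppose that $f(x)>B$. Put $z(y)=v\cdot(y-x)/f(x)$. Inequality (6) with $t=(f(x)/B)^{1/3}$ gives $|z|^3\le CB/f(x)\le C$ on $Q$. Take
$$S=\log f(x)+z-z^2/2.$$
For bounded $z$ we have $|e^{z-z^2/2}-1-z|\le C|z|^3$. Together with (5) for $t=1$, this gives $|f-e^S|\le CB$ on $Q$. Also $e^S\ge cf(x)$, so (1) gives $\mathsf{kl}(f,e^S)\le CB^2/f(x)$.

In both cases $\mathsf{kl}(f,e^S)\le CG(B(x),f(x))$ throughout $Q$. Choose $x$ to minimize this continuous function on $Q$, and sum over the cells:
$$\int_{[0,1]^d}\mathsf{kl}(f,e^S)\le C\int_{[0,1]^d}G(B,f).$$
If $s\le2$, then $G(B,f)\le h^s$ and we are done. Assume now that $2<s\le3$.

*(3) Reduction to Lines.* By polarization, $A\le C\max_e|\partial_e^2f|$, where $e$ runs over a fixed finite set of unit vectors. The function $G$ is nondecreasing in $b$, and $G(\lambda b,y)\le\lambda^2G(b,y)$ for $\lambda\ge1$. Hence
$$G(B,f)\le Ch^s+C\sum_eG(h^2|\partial_e^2f|,f).$$
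Let $g\ge0$ be the restriction of $f$ to a line in direction $e$. It satisfies $|g''|\le M$ and $|g''(t)-g''(t')|\le M|t-t'|^{s-2}$, with $M=M(d)$. By Fubini's theorem, it suffices to prove
$$\int_IG(h^2|g''|,g)\le Ch^s \tag{7}$$
for closed intervals $I$ of length $\sqrt d$.

*(4) Proof of (7).* Put $\delta(t)=(|g''(t)|/(2M))^{1/(s-2)}\le1$. Where $\delta(t)<h$, the integrand is at most $h^2|g''(t)|\le2Mh^s$.

Let $\delta=\delta(t)\ge h$, and put $a=|g''(t)|$ and $I_t=(t-\delta,t+\delta)$. On $I_t$ we have $a/2\le|g''|\le2a$. We use the classical sublevel estimate (see Carbery et al., 1999)
$$|\{y\in I_t:g(y)\le\lambda\}|\le4\sqrt{\lambda/a}.$$
To verify it, note that a set of measure greater than $2w$ contains three points with consecutive gaps at least $w$. If $0\le g\le\lambda$ at these points, their second divided difference has modulus at most $\lambda/w^2$. By the mean value theorem, this modulus is at least $a/4$. Thus $w\le2\sqrt{\lambda/a}$.

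Integrating the sublevel estimate over levels gives
$$\int_{I_t}G(h^2|g''|,g)\le\int_0^{2ah^2}\bigl|\{g\le4a^2h^4/y\}\cap I_t\bigr|\,\mathrm dy\le\int_0^{2ah^2}8h^2\sqrt{a/y}\,\mathrm dy\le Cah^3.$$
Since $\delta\ge h$ and $s\le3$,
$$ah^3=2M\delta\,h^s(h/\delta)^{3-s}\le M|I_t|\,h^s.$$
The compact set $\{t\in I:\delta(t)\ge h\}$ is covered by finitely many of the intervals $I_t$. In a minimal subcover, no point belongs to three intervals. Their total length is therefore at most $2(|I|+2)$. Summing proves (7). ∎

### A.4 Proof of Theorem 3.4

We use the following theorem of Warren (1968). *If $N\ge V$, then $N$ real polynomials of degree at most $K$ in $V$ variables realize at most $(4eKN/V)^V$ sign vectors in $\{-1,1\}^N$.*

We also need a formula for the conditional loss. Suppose that $\mu$ has uniform marginals and a density $p$, and that the density of $\mu_{-i}$ is positive. Combining $\mu_{-i}$ with the conditional law of $x_i$ under $\mu^{\ell,S}$ gives a probability density $q(x)=b(x_{-i})\ell(S(x))$ with $b>0$. By (1),
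$$\mathsf L_i(\mu,\mu^{\ell,S})=\int\mathsf{kl}(p,q)\ge\int H,\qquad H=(\sqrt p-\sqrt q)^2. \tag{8}$$

*(1) The Densities.* Choose $\psi_i\in C_c^\infty((0,1)^{d_i})$ such that
$$|\psi_i|\le1,\qquad\psi_i(\mathbf 1-u_i)=-\psi_i(u_i),\qquad\psi_i=1\text{ on }[\tfrac18,\tfrac38]^{d_i}.$$
Put $\psi(u)=\prod_i\psi_i(u_i)$ and $U=[\frac18,\frac38]^d$. Let $n\in\mathbb N$, $N=n^d$ and $0<\eta\le1$. For signs $\sigma_a$ indexed by $a\in\{0,\dots,n-1\}^d$, define
$$\Psi_\sigma(x)=\sum_a\sigma_a\psi(4nx-a),\qquad p_\sigma=(1-\eta)p_0+\eta\bigl(1+\tfrac12\Psi_\sigma\bigr).$$
We use two choices of $p_0$.

- For $\mathcal T^s$ and $\mathcal F^s$, take $p_0=1$ and put $\beta=1$.
- For $\mathcal H^s$, take $p_0(x)=\kappa(x_{1,1}-x_{2,1})$ and put $\beta=\eta$. Here $\kappa\ge0$ is a fixed smooth $1$-periodic function with mean one that vanishes on $[-\frac14,\frac14]$.

The function $\Psi_\sigma$ integrates to zero in each modality. Hence $p_\sigma$ is a positive probability density with uniform marginals. On $[0,\frac14]^d$ it equals $\beta+\eta\Psi_\sigma/2$.

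With the first choice, $\Phi=\log p_\sigma$ and $|\nabla^j\Phi|\le C\eta n^j$ for $0\le j\le\lceil s\rceil$. Interpolation and $\eta^{2s/j}\le\eta^2$ for $1\le j\le s$ give
$$\|\Phi\|_{C^s}^2\le C\eta^2n^{2s},\qquad\mathcal I_s(p_\sigma)\le C\eta^2n^{2s}\quad(\text{the latter for }s\in\mathbb N). \tag{9}$$
With the second choice, and $L_0\ge2(\|p_0\|_{C^s}+1)$,
$$\|p_\sigma\|_{C^s}\le L_0/2+C\eta n^s. \tag{10}$$

*(2) Choice of Signs.* Fix a modality $i$. For $u\in U$, let $x^a=(a+u)/(4n)$. Let $y^a$ be the same point with $u_i$ replaced by $\mathbf 1-u_i$. These two points differ only in modality $i$, and
$$p_\sigma(x^a)=\beta+\eta\sigma_a/2,\qquad p_\sigma(y^a)=\beta-\eta\sigma_a/2.$$
For a score $S$ of the head $F$, put $\xi_a=1$ if $S(x^a)>S(y^a)$, and $\xi_a=-1$ otherwise. For small $t>0$, the vector $\xi$ is the sign vector of the $N$ nonzero numbers $S(x^a)-S(y^a)-t$.

These numbers are polynomials of degree at most $K$ in $\omega$, in $t$, and in the encoder values at the points involved. There are at most
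$$V=W+1+(m+1)Dn^{d_1}$$
such variables. The polynomials depend only on $F$, $n$ and $i$. In particular, they do not depend on $u$ or on the encoders.

Fix $\gamma\in(0,\frac1{16}]$ with $\gamma\log(4eK/\gamma)\le\frac1{16}$, and suppose that
$$V\le\gamma N. \tag{11}$$
By Warren's theorem, at most $me^{N/16}$ vectors $\xi$ occur as $i$, $u$ and $S$ vary. By Hoeffding's inequality, a uniformly random $\sigma$ differs from a given $\xi$ in at most $N/4$ places with probability at most $e^{-N/8}$. Condition (11) implies $N\ge16m$, so $me^{-N/16}<1$. We may therefore fix a $\sigma$ that differs from every possible $\xi$ in more than $N/4$ places.

*(3) The Loss.* Take $p=p_\sigma$ and any $i,\ell,S$ in (8). Suppose that $\xi_a\ne\sigma_a$. Since $\ell$ is nondecreasing and $b$ takes the same value at both points, $\sigma_a(\sqrt{q(x^a)}-\sqrt{q(y^a)})\le0$. On the other hand,
$$\sigma_a\bigl(\sqrt{p(x^a)}-\sqrt{p(y^a)}\bigr)=\sqrt{\beta+\eta/2}-\sqrt{\beta-\eta/2}\ge\frac{\eta}{2\sqrt\beta}.$$
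It follows that $H(x^a)+H(y^a)\ge\eta^2/(8\beta)$. As $u$ runs over $U$, the points $x^a$ and $y^a$ fill $2N$ disjoint boxes. Thus
$$\mathsf L_i\ge(4n)^{-d}\,|U|\,\frac N4\,\frac{\eta^2}{8\beta}=c_0\frac{\eta^2}{\beta},\qquad c_0=\frac{16^{-d}}{32}. \tag{12}$$

*(4) Choice of Parameters.* Take $\eta=(2\epsilon/c_0)^{1/2}$ for the first choice of $p_0$, and $\eta=2\epsilon/c_0$ for the second. Take $n=\lfloor c_1\Lambda\rfloor$. For a small constant $c_1$, bounds (9) and (10) place every $p_\sigma$ in $\mathcal C$. For $\epsilon\le c$ we have $\eta\le1$ and $n\asymp\Lambda$.

If (11) held, then (12) would give $\mathsf L_i\ge2\epsilon$ for every $i$, $\ell$ and $S$, contrary to the hypothesis. Hence $V>\gamma n^d$, which proves the theorem. ∎

### A.5 Proofs of Theorems 4.1 and 5.3

*(1) Fisher Information.* Suppose that $\mathcal I_s(p)<\infty$, and fix $n$. Choose smooth positive densities $p^{(l)}\to p$, in $L^1$ and almost everywhere, with $\mathcal J_s(p^{(l)};\mathcal X)\to\mathcal I_s(p)$. Apply Theorem 3.2 to $p^{(l)}$ on each cell $Q$ of the $n$-grid. The resulting polynomials are uniformly bounded and of bounded degree. Along a subsequence, they converge uniformly to polynomials $P_Q$. The cell means converge to the cell means $\bar p_Q$ of $p$.

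Set $q=\bar p_Qe^{P_Q}$ on the cells with $\bar p_Q>0$, and $q=\delta>0$ on the others. Fatou's lemma gives
$$\int\mathsf{kl}(p,q)\le Cn^{-2s}\mathcal I_s(p)+\delta.$$
Apply Lemmas A.1 and A.3(a), and let $\delta\to0$. This shows that $\mathcal E_D(\mu)\le Cn^{-2s}\mathcal I_s(p)$ whenever $D\ge Cn^{d_*}$.

*(2) Hölder Densities.* For $s\le3$, Theorem 3.3 and Lemma A.3(a) give $\mathcal E_D(\mu)\le Cn^{-s}\|p\|_{C^s}$ whenever $D\ge Cn^{d_*}$. Taking the largest admissible $n$ here and in step (1) proves Theorem 4.1(i).

*(3) Hölder Tilting Functions.* Let $\mu\in\mathcal T^s(L)$. A piecewise Taylor polynomial $S$ on the $n$-grid satisfies $\|S-\Phi\|_\infty^2\le CLn^{-2s}$. If this bound is at most one, then (3) and $\log Z\le Z-1$ give
$$\mathrm{KL}(\mu\|\mu^{\exp,S})\le\int\bigl(e^{S-\Phi}-1-(S-\Phi)\bigr)\,\mathrm d\mu\le CLn^{-2s}.$$
By Lemmas A.1 and A.2, dimension $Cn^{d_*}$ suffices for this error.

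*(4) The Softplus Link.* Let $\mu\in\mathcal H^s(L)$ with $s>0$. A piecewise Taylor polynomial $T$ satisfies $|T-p|\le\delta:=CLn^{-s}$. Put $q=T+2\delta$. Then $q\ge\delta$ and $|q-p|\le3\delta$, so $\mathsf{kl}(p,q)\le9\delta$ by (1). Lemmas A.1 and A.3(b) give $\mathcal E_D^{\mathrm{sp}}(\mu)\le CLn^{-s}$ whenever $D\ge Cn^{d_*}$.

For $\mu^\circ$, the addition formula for the cosine shows that $p^\circ+\delta\in\mathcal R_{2k+1}$ for every $\delta>0$. As $\mathsf{kl}(p^\circ,p^\circ+\delta)\le\delta$, Lemma A.3(b) gives $\mathcal E^{\mathrm{sp}}_{2k+3}(\mu^\circ)=0$.

*(5) Matching the Bounds.* In each of steps (1)–(4), the choice $n=\lceil C\Lambda\rceil$ gives error at most $\epsilon$ with dimension at most $C\Lambda^{d_*}$. Every construction passes through Lemma A.2, so $\omega=\mathbf 1/\tau$ suffices. Conversely, Theorem 3.4 with $W=D$, $K=m+1$ and accuracy $2\epsilon$ gives $D\ge c\Lambda^{d_*}$, for arbitrary links and Borel encoders. ∎

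### A.6 Proof of Theorem 5.1

Apply (8) with $p=p^\circ$, $i=1$ and $\ell=\exp$. Fix all coordinates except $y=x_1'$ and $z=x_2$, and regard these as points of the torus $\mathbb R^k/\mathbb Z^k$. On this slice, $p=\phi(y-z)$, and $\log q$ is a sum of $R=D+1$ products of a function of $y$ and a function of $z$. By Fubini's theorem, it suffices to prove
$$\iint H\,\mathrm dy\,\mathrm dz\ge cn^{-k-2},\qquad n=\lceil(2R)^{1/k}\rceil. \tag{13}$$

*(1) A Well-Conditioned Matrix.* Let $\|t\|$ denote the distance from $t$ to $\mathbb Z^k$. Since $\phi(t)=\frac2k\sum_l\sin^2\pi t_l$, we have
$$\phi(t)\asymp\|t\|^2,\qquad|\nabla^{k+1}\log\phi(t)|\le C\|t\|^{-k-1},\qquad\log\phi(t)=\log\tfrac{2\pi^2|t|^2}{k}+O(|t|^2)\ \text{ as }t\to0.$$
Let $\Gamma=\{0,\frac1n,\dots,\frac{n-1}n\}^k$, $u\in[0,\frac1n)^k$ and $\theta\in[\gamma,2\gamma]^k$. The small constant $\gamma=\gamma(k)$ is fixed below, and in particular ensures $(k+2)|\theta|\le\frac12$. To a function $f(y,z)$ associate the matrix
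$$M[f]_{ab}=\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}f\Bigl(a+u+\frac{(j+1)\theta}{n},\ b+u\Bigr),\qquad a,b\in\Gamma.$$
All evaluation points satisfy $\|y-z\|\ge\gamma/n$. The matrix $M[\log q]$ has rank at most $R$.

The diagonal entries of $M[\log p]$ equal $\lambda+O(\gamma^2)$, where
$$\lambda=2\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}\log(j+1).$$
This number is nonzero, because the derivative of order $k+1$ of the logarithm has constant sign. An off-diagonal entry is a difference of $\log\phi$ of order $k+1$, with step $\theta/n$, along a segment on which $\|t\|\ge\|a-b\|/2$. Its modulus is therefore at most $C(\gamma/(n\|a-b\|))^{k+1}$.

Since $\sum_{v\in\mathbb Z^k\setminus\{0\}}|v|^{-k-1}<\infty$, all absolute row and column sums of $M[\log p]-\lambda I$ are $O(\gamma^2)$, uniformly in $n$. The same then holds for its operator norm. Fix $\gamma$ so small that all singular values of $M[\log p]$ are at least $|\lambda|/2$.

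*(2) Large and Small Errors.* Put $E=\log q-\log p$. As in spectral arguments for matrix rigidity (Lokam, 2001), split $M[E]=M'+M''$. Here $M'$ keeps the entries of modulus greater than one, and we let $t$ be their number. The matrix
$$M[\log p]+M''=M[\log q]-M'$$
has rank at most $R+t$. The Eckart–Young theorem gives $\|M''\|_F^2\ge\frac{\lambda^2}4(n^k-R-t)_+$. Hence
$$\sum_{a,b}\min\bigl(1,M[E]_{ab}^2\bigr)=t+\|M''\|_F^2\ge c(n^k-R)\ge cn^k.$$
Each term on the left is at most $C$ times the sum of $\min(1,E^2)$ over its $k+2$ evaluation points. At these points $p\ge cn^{-2}$, so
$$H=p\,(1-e^{E/2})^2\ge cn^{-2}\min(1,E^2).$$
Consequently,
$$\sum_{j=0}^{k+1}\sum_{a,b\in\Gamma}H\Bigl(a+u+\frac{(j+1)\theta}n,\ b+u\Bigr)\ge cn^{k-2}. \tag{14}$$

*(3) Averaging.* Integrate (14) over $(u,\theta)$, which ranges over a set of volume $\gamma^kn^{-k}$. The right-hand side becomes $cn^{-2}$.

For fixed $j$, the map from $(a,b,u,\theta)$ to the evaluation point $(y,z)$ is injective. Indeed, $z$ determines $b$ and $u$, and then $y$ determines $a$ and $\theta$. Its Jacobian in $(u,\theta)$ has modulus $((j+1)/n)^k\ge n^{-k}$. The integrated left-hand side is thus at most $(k+2)n^k\iint H$. This proves (13), and hence the theorem. ∎
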